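# SELF-SCALED BARRIERS AND THE CLASSIFICATION OF CONVEX FUNCTIONS WITH CUBIC INVERSE HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, in every dimension, all functions with positive definite Hessian whose inverse Hessian is a polynomial of degree at most three. Locally, and up to affine changes of variables and affine summands, they are the direct sums of functions of two kinds: the functions $-c\ln\det$ on irreducible symmetric cones, and projective transforms of five explicit families of entropies. There are two main consequences. 1. A self-concordant barrier on a line-free convex domain is a translate of a self-scaled barrier if and only if its inverse Hessian is a polynomial of degree at most three. This fails in degree four. 2. Every natural exponential family on $\mathbb R^n$ whose variance function is a polynomial of degree at most three is an affine image of a product of Wishart families and simple cubic families.

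**Key words.** self-scaled barriers, symmetric cones, Hessian metrics, natural exponential families, variance functions.

**AMS subject classification.** Primary: 90C25, 62E10. Secondary: 52A41, 17C20.

## 1 Introduction

### 1.1 From Self-Scaled Barriers to Cubic Variance Functions

Nesterov and Todd [16] based their long-step interior-point methods on self-scaled barriers. Hauser [8] proved that on the positive semidefinite cone every such barrier has the form $-c_1\ln\det+c_0$. His argument uses the conjugations generated by the Hessians to show that $F''(X)^{-1}$ is a multiple of $S\mapsto XSX$. The classification was then extended to all symmetric cones [9, 10]. In every case the inverse Hessian
$$V(x):=F''(x)^{-1}$$
is a homogeneous quadratic polynomial.

Other basic functions of convex optimization have polynomial inverse Hessians too. The squared norm gives $V=I$, the entropy gives $\operatorname{Diag}(x)$, and the entropy of the simplex gives $\operatorname{Diag}(x)-xx^T$. This suggests keeping the polynomial form of $V$ as the only axiom, with no cone, no homogeneity and no symmetry group assumed.

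The same question is classical in statistics. If $F$ is the conjugate of a cumulant function, then $V$ is the *variance function* of a natural exponential family. On the real line, Morris [14] classified the quadratic variance functions, and Letac and Mora [13] the cubic ones. In higher dimensions three subclasses have been studied:

- Homogeneous quadratic $V$ gives the Wishart families on symmetric cones (Casalis [1]).
- If the quadratic part of $V$ is a multiple of $xx^T$, one obtains $2n+4$ *simple quadratic* types (Casalis [2]).
- Projective transformations of these give the *simple cubic* families (Hassairi [6], Hassairi and Letac [7]).

Both [12] and [7] record even the general quadratic problem as open.

Our main result, Theorem 3.7, shows that up to degree three there are no other irreducible examples. It holds for germs of convex functions, whether or not they come from a measure. The quadratic case is a preliminary step, treated in Section 2 by a variant of Hauser's conjugation argument. That argument needs $V''$ to be constant. For cubic $V$ we instead study the boundary of the region where $V$ is positive definite. For irreducible $V$, a flat piece of boundary forces projective equivalence with a simple quadratic example, while a curved piece forces the cubic terms to vanish.

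### 1.2 Potentials and Projective Transforms

**Definition 1.1.** A *potential* is a $C^2$ function $F$ on a connected open subset of $\mathbb R^n$ such that $F''\succ0$ and $V=(F'')^{-1}$ has polynomial entries. Its *degree* is that of $V$. It is *simple quadratic* if $V(x)-\kappa xx^T$ is affine for some $\kappa\in\mathbb R$.

Potentials are analytic. We work with germs, and identify potentials that differ by an affine function or an affine change of variables. A potential is *reducible* if it can be written as a direct sum $F_1(x^1)+F_2(x^2)$. This is a property of the polynomial $V$ and does not depend on the base point.

**Definition 1.2.** Let $t:\mathbb R^n\to\mathbb R$ and $N:\mathbb R^n\to\mathbb R^n$ be affine maps such that $(1,x)\mapsto(t(x),N(x))$ extends to a linear automorphism of $\mathbb R^{n+1}$. The function $t\,G(N/t)$, taken where $t>0$, is a *projective transform* of $G$.

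In particular, positive multiples of $G$ are projective transforms of $G$.

Write $h(z)=z\ln z$, $H=\sum_ih(z_i)$ and $s=\sum_iz_i$. In the following *standard entropies*, $r$ is a scalar and the blocks of variables $z$ and $y$ may be empty.

| | Function | Variables |
|---|---|---|
| (a) | $H+\lVert y\rVert^2/2$ | $z,y$ |
| (b) | $H+h(1-s)$ | $z$ |
| (c) | $H-h(1+s)$ | $z$ |
| (d) | $H-(1+s)\ln r+\lVert y\rVert^2/(2r)$ | $z,y,r$ |
| (e) | $H-\operatorname{Re}h(1+s+\mathrm ir)$ | $z,r$ |

They are the conjugate cumulant functions of Casalis' $2n+4$ types.

### 1.3 Notation

For covectors $u,v$ we put
$$X_u=Vu,\qquad \Gamma_u=X_u',\qquad V_{uv}=u^TVv,\qquad \Delta=\det V.$$
An affine function used as a subscript stands for its gradient. The derivative of a function $f$ along a vector field $\xi$ is $\xi(f)$, and $[\xi,\zeta]=\zeta'\xi-\xi'\zeta$. We write $\xi\vee\zeta=\xi\zeta^T+\zeta\xi^T$. The homogeneous cubic part of $V$ is $C$. The component of $\{V\succ0\}$ containing the base point is $\Omega$.

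For Euclidean Jordan algebras we follow [3]. On a simple one, every associative inner product has the form $c\operatorname{tr}(x\circ y)$ with $c>0$. For this inner product, the inverse Hessian of $-c\ln\det x$ is the quadratic representation $u\mapsto 2x\circ(x\circ u)-x^2\circ u$.

## 2 Structure Theorems for Inverse Hessians

We start with standard identities of Hessian geometry. Equation (2.2) is the pair symmetry of the Hessian curvature tensor; see [17].

**Lemma 2.1.** *For every potential the following polynomial identities hold:*
$$V'[X_u]=\Gamma_uV,\qquad V\nabla V_{uv}=\Gamma_uX_v=\Gamma_vX_u,\tag{2.1}$$
$$V''[X_u,X_v]=V\,V_{uv}''\,V,\tag{2.2}$$
$$X_u(\Delta)=(\operatorname{tr}\Gamma_u)\,\Delta.\tag{2.3}$$
*In particular the fields $X_u$ commute. Conversely, a symmetric polynomial matrix with commuting columns is an inverse Hessian near each point where it is positive definite.*

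*Proof.* Use $\theta=F'(x)$ as coordinates, and let $F^*$ be the conjugate of $F$. Then $X_u$ is the coordinate field $\partial_u$, and $V_{uv}=\partial_u\partial_vF^*$. So $X_w(V_{uv})$ is symmetric in $u,v,w$, which gives (2.1) and then (2.3). Next,
$$X_zX_w(V_{uv})=V_{uv}''[X_w,X_z]+\nabla V_{uv}^T\,V\,\nabla V_{wz}.$$
The left side and the last term are symmetric under $(u,v)\leftrightarrow(w,z)$, which gives (2.2). For the converse, the coframe dual to a commuting frame is closed, so $V^{-1}$ is a symmetric Jacobian. □

An *orbit* is a set of points joined by trajectories of the fields $X_u$.

**Lemma 2.2.** *The orbit of any $x\in\mathbb R^n$ is an open subset of $O=x+\operatorname{im}V(x)$, and $\operatorname{im}V$ is constant on it. If $V(x)\succeq0$, the restriction of $V$ to $O$ is the inverse Hessian of a potential near $x$.*

*Proof.* Since the fields commute, a field $X_u$ that vanishes at one point of an orbit vanishes on all of it. Hence $\ker V$ is constant along the orbit, and so is its annihilator $\operatorname{im}V$, which is the tangent space. The last claim follows from Lemma 2.1. □

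**Lemma 2.3.** *A potential is reducible in each of the following cases:*

*i) two fixed nonzero complementary subspaces are $F''$-orthogonal on an open set;*

*ii) the matrices $\Gamma_u(x)$ have a common invariant subspace $T\ne0,\mathbb R^n$.*

*Proof.* In case i) the mixed second derivatives of $F$ vanish. In case ii), integrating $V'[X_u]=\Gamma_uV$ shows that $V(x)V(x_0)^{-1}$ preserves $T$. So $F''(x)T$ is constant, and i) applies. □

The next result is due to Casalis [2] for exponential families. We include a short proof because we need it for germs.

**Proposition 2.4.** *The simple quadratic potentials are the positive multiples of the standard entropies.*

*Proof.* Normalise so that $F(0)=0$, $F'(0)=0$ and $V=I+L(x)+\kappa xx^T$, with $L$ linear and $\kappa\in\{0,\pm1\}$. By (2.1), $L(u)v=L(v)u$. If $\kappa=0$, the matrices $L(u)$ also commute. In a common eigenbasis $V=\operatorname{Diag}(1+\lambda_ix_i)$, which is case (a).

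Otherwise $\psi=\exp(-\kappa F^*)$ satisfies $\psi''=-\kappa\psi I+L(\psi')$. The constant-coefficient differential operators, modulo those annihilating $\psi$, thus form a commutative algebra with basis $1,\partial_1,\dots,\partial_n$. Let $\varepsilon(D)=(D\psi)(0)$. Then $\psi(\theta)=\varepsilon(\exp\partial_\theta)$. The form $\varepsilon(D_1D_2)$ is positive definite for $\kappa=-1$. For $\kappa=1$ it is nondegenerate with exactly one positive square.

The local summands of the algebra are orthogonal, and each definite summand is $\mathbb R$. Suppose a summand has radical $\mathfrak m\neq0$. Within that summand $\mathfrak m^\perp$ is the annihilator of $\mathfrak m$. It is totally isotropic, so it is a line. The form on $\mathfrak m/\mathfrak m^\perp$ is definite. Multiplications by elements of $\mathfrak m$ are nilpotent and self-adjoint there, whence $\mathfrak m^2\subseteq\mathfrak m^\perp$.

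So at most one summand differs from $\mathbb R$, and it is either $\mathbb C$ or of the kind just described. Up to an exponential factor and an affine change of $\theta$, we obtain $\psi=1+\sum e^{\theta_i}$ for $\kappa=-1$. For $\kappa=1$ we obtain one of
$$1-\sum e^{\theta_i},\qquad -\theta_r-\tfrac12\|\theta_y\|^2-\sum e^{\theta_i},\qquad \cos\theta_r-\sum e^{\theta_i}.$$
Taking conjugates gives (b)–(e). Conversely, (a) has affine $V$, and in the other cases the entries of $\psi''$ are linear combinations of $\psi$ and its first derivatives. □

The Killing form arguments in the next two propositions follow Kobayashi and Nagano [11]. We also use two standard facts.

- A matrix Lie algebra that acts irreducibly is reductive.
- Let $\mathfrak s$ be a matrix Lie algebra whose complexification contains no matrix of rank one. Then the polynomial vector fields with Jacobian everywhere in $\mathfrak s$ form a finite-dimensional space [5].

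**Proposition 2.5.** *An irreducible potential of degree at most two is simple quadratic, or equals $-c\ln\det$ on a simple Euclidean Jordan algebra, with $c>0$.*

*Proof.* Write $V=I+L(x)+Q(x)$, with $L$ linear and $Q(x)=Q(x,x)$ quadratic. Define a linear map $R$ on symmetric matrices by $R(xx^T)=Q(x)$. Assume that $F$ is not simple quadratic. Then $R$ is not scalar and $n\ge2$.

By (2.2), the composition of $R$ with the conjugation $S\mapsto V(x)SV(x)$ is self-adjoint for the trace inner product. Taking $x=0$ shows that $R$ is self-adjoint. Hence $R$ commutes with all these conjugations. Put
$$\mathfrak s=\{A: R\text{ commutes with }S\mapsto AS+SA^T\}.$$
This Lie algebra is closed under transposition. It contains $I$ and, by (2.1), all $\Gamma_u(x)$. It acts irreducibly by Lemma 2.3.

*The commutant of $\mathfrak s$ is $\mathbb RI$.* Otherwise it contains an invertible skew matrix $J$. By (2.1), $J$ also commutes with $V(x)$. The symmetric trilinear form $\gamma(u,v,w)=X_u(V_{vw})$ then changes sign when $J$ is moved from one argument to another. Three such moves give $\gamma=0$, so $V$ is constant, a contradiction. Thus $\mathfrak s_{\mathbb C}$ acts irreducibly on $\mathbb C^n$.

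*There is no matrix of rank one in $\mathfrak s_{\mathbb C}$.* If there were one, with image $\mathbb C\xi$, then $R$ would preserve $\xi\vee\mathbb C^n$. It would also preserve $g\xi\vee\mathbb C^n$ for each $g$ in the connected group generated by $\mathfrak s_{\mathbb C}$. Intersecting two such spaces shows that $g\xi\vee g'\xi$ is an eigenvector of $R$ for generic $g,g'$. By analyticity these vectors lie in a single eigenspace. They span all symmetric matrices, so $R$ would be scalar.

The Lie algebra $\mathfrak g$ of polynomial fields with Jacobian in $\mathfrak s$ is therefore finite-dimensional. Let $\mathfrak g_j$ be its part of degree $j+1$, and $B$ its Killing form. On each $\mathfrak g_j$, viewed as a space of tensors, $A^T$ acts as the adjoint of $A$. So $B(A,A^T)>0$ for $0\neq A\in\mathfrak s$. The kernel of $B$ is a graded ideal meeting $\mathfrak g_0$ trivially, and hence also meeting $\mathfrak g_1$ trivially. It follows that $\dim\mathfrak g_1\le\dim\mathfrak g_{-1}=n$.

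The map $u\mapsto Q(\cdot)u\in\mathfrak g_1$ is nonzero and has an $\mathfrak s$-invariant kernel, so it is bijective. The field $\frac12L(x)x$ has Jacobian $L(x)\in\mathfrak s$, so it equals $Q(x)b$ for some $b$. Put $D(x,y)z=2Q(x,z)y$. Then $D(x,y)\in\mathfrak s$, $D(x,y)^T=D(y,x)$, and
$$[A,D(x,y)]=D(Ax,y)-D(x,A^Ty)\qquad(A\in\mathfrak s).\tag{2.4}$$
Since $L(u)=D(u,b)$ is symmetric, it equals $D(b,u)$. This gives $L(x)=2Q(x,b)$, that is,
$$V=A_0+Q(x+b),\qquad A_0=I-Q(b).$$

In the variable $x+b$, the linear terms of (2.1) say that $dA_0=A_0d^T$ for all $d$ in the ideal $\mathfrak d$ spanned by the $D(x,y)$. Applying this to $d_1$, $d_2$ and $[d_1,d_2]$ gives $[\mathfrak d,\mathfrak d]A_0=0$. If $A_0\neq0$, irreducibility forces $[\mathfrak d,\mathfrak d]=0$. Then $\mathfrak d$ is central and consists of scalars. This is incompatible with $D(x,y)z=D(z,y)x$, since $n\ge2$ and $Q\ne0$. Hence $A_0=0$.

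Put $M(u)=\frac12L(u)$ and $u\circ v=M(u)v$. This product is commutative with unit $b$, and the operators $M(u)$ are symmetric. Equation (2.4) with $A=M(u)$ and $y=b$ gives
$$D(x,u)=2M(x\circ u)+2[M(x),M(u)].$$
With $x=y=u$ it then gives $[M(u),M(u^2)]=0$. So we have a Euclidean Jordan algebra whose quadratic representation is $Q$. It is simple because $F$ is irreducible. □

## 3 Potentials of Degree Three

The boundary of $\Omega$ will provide an affine function $t$ for which $V_{tt}$ has a special form. We first work out the consequences of the two forms that occur.

### 3.1 A Single Quadratic Entry Bounds the Degree

**Proposition 3.1.** *Let $F$ be an irreducible potential of any degree. If $V_{tt}=at^2$ for a nonconstant affine function $t$ and a constant $a$, then $F$ has degree two.*

*Proof.* Scale $F$ so that $a=1$, and write $X=X_t$, $\Gamma=\Gamma_t$. By (2.1), $\Gamma X=2tX$. So the trajectories of $X$ in $\Omega$ are straight, and $X/t^2$ is constant on them. By (2.2), $V''[X,X]=2XX^T$. Consequently
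$$V(x+\lambda X)=\big(I+\lambda\Gamma+\lambda^2X\nabla t^T\big)V(x).\tag{3.1}$$

By (2.3), $\Delta$ can vanish on this line only where $X$ does, that is, at $\lambda=-1/t$. The operator $\Gamma$ is self-adjoint for $F''$ and preserves $\ker\nabla t^T$. By (3.1), its eigenvalues on that hyperplane lie in $\{0,t\}$.

The map $\pi(x)=x-X/t$ thus has as its Jacobian the $F''$-orthogonal projection onto $\ker\Gamma$. Equation (3.1) gives $V\circ\pi=\pi'V$, so $\pi$ maps $\Omega$ into a single orbit. By Lemma 2.2, $\ker\Gamma$ is constant and $\pi(\Omega)$ lies in a translate of it.

Choose affine coordinates $(t,y,f)$ in which this translate is $\{t=0,\ y=0\}$. Then $X=(t^2,ty,Q(t,y))$, and $\Gamma X=2tX$ makes $Q$ homogeneous quadratic. After a linear change of $f$, $Q$ depends only on $y$. The fields
$$X,\qquad H=[\partial_t,X]=2t\partial_t+y\partial_y,\qquad -\partial_t$$
form an $\mathfrak{sl}_2$-triple.

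Let $\mathfrak g$ be the Lie algebra of polynomial fields annihilated by some power of $\operatorname{ad}X$. It is graded, with $\mathfrak g_j$ the part of degree $j+1$. It contains the Euler field and all $X_u$. It also contains the constant fields, because
$$(\operatorname{ad}X)\partial_f=(\operatorname{ad}X)^2\partial_y=(\operatorname{ad}X)^3\partial_t=0.$$
Hence $\mathfrak g_0$ contains all $\Gamma_u(x)$ and acts irreducibly.

Both $\operatorname{ad}X$ and $\operatorname{ad}\partial_t$ are locally nilpotent on $\mathfrak g$, so the eigenvalues of $\operatorname{ad}H$ on $\mathfrak g$ are symmetric about zero. On polynomial fields these eigenvalues are at least $-2$. On $\mathfrak g$ they are therefore at most $2$.

Since $\mathfrak g_0$ is reductive and irreducible, $H=cI+J+H_0$. Here $c=\operatorname{tr}H/n>0$, the element $J$ is central with purely imaginary spectrum, and $H_0\in[\mathfrak g_0,\mathfrak g_0]$. The mean eigenvalue of $\operatorname{ad}H$ on a nonzero $\mathfrak g_j$ is thus $cj$. So $cj\le 2$, and $\mathfrak g$ is finite-dimensional.

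The kernel of its Killing form $B$ is a graded ideal containing $\mathfrak g_j$ for all $j\ge2$. If this ideal were nonzero, differentiation and irreducibility would put every constant field in it, and hence also $H$. But $B(H,H)>0$. So $\mathfrak g_j=0$ for $j\ge2$, and every $X_u$ has degree at most two. □

### 3.2 Invariant Hyperplanes

**Lemma 3.2.** *Let $t$ be a nonconstant affine function. Where $t\neq0$, put $Y=X_t/t$, $A=Y'$ and $\tau=Y''$. Then*
$$V'[Y]=AV+YY^T.\tag{3.2}$$
*Conversely, every nonvanishing local solution $Y$ of (3.2) in $\Omega$ has this form.*

*Let $a$ be affine with linear part $\ell$, and put $W=X_a$, $e=Y(a)$. Then $V_{tt}=ct+at^2$ for some constant $c$ if and only if*
$$AY=aY+W.\tag{3.3}$$
*In that case*
$$W'Y=AW+eY,\qquad \tau(Y,Y)=2eY,\tag{3.4}$$
*and $e\not\equiv0$ unless $\ell=0$.*

*Proof.* Equation (3.2) is (2.1) for $X_t=tY$. Conversely, (3.2) says that $\omega=V^{-1}Y$ satisfies $\omega'=-\omega\omega^T$. So locally $\omega=\nabla\ln t$ with $t''=0$.

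Since $AV$ is symmetric, $V\nabla(Y(t))=tAY$. Also $V\nabla(at)=t(aY+W)$ and $V_{tt}=tY(t)$. This proves the equivalence. Applying (3.2) to $\ell$ gives the first identity in (3.4). Differentiating (3.3) along $Y$ then gives the second. Finally, (3.3) implies $Y(e)=ae+V_{aa}$, which proves the last claim. □

The next proposition is the central step of the classification.

**Proposition 3.3.** *Let $F$ be an irreducible potential of degree at most three. Suppose that $Y=X_t/t$ is polynomial and $V_{tt}=ct+at^2$, with $c$ constant and $a$ affine. If $\ell=0$, then $F$ has degree at most two. If $\ell\neq0$, the quadratic part of $Y$ is $\ell(x)x$.*

*Proof.* The field $Y$ has degree at most two, so $\tau$ is constant. Put
$$Z(g,g')=\tau(g,g')-\ell(g)g'-\ell(g')g,\qquad T=\operatorname{im}A+\mathbb RY.$$
We work on a connected open subset of $\Omega$ on which $\operatorname{rank}A$ and $\dim T$ are constant, and on which $e\neq0$ if $\ell\neq0$. Orthogonality and adjoints refer to $F''$. By (3.2), $A$ is self-adjoint, so
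$$K:=T^\perp=\ker A\cap\ker\nabla t^T.$$
Since $W\in T$, we have $\ell(K)=0$. For a covector $\kappa$ annihilating $T$ we have $V\kappa\in K$, and (3.2) gives
$$V'[Y]\kappa=0.\tag{3.5}$$

*Step 1: $P=Z(Y,\cdot)$ is zero on $T$ and equals $-eI$ on $K$.* Differentiating (3.3) gives
$$W'=P+eI+A^2-aA,\tag{3.6}$$
so $P$ is self-adjoint. By (3.4), $Z(Y,Y)=0$, and differentiation gives $PA=0$. Thus $P$ vanishes on $T$ and maps into $K$. For $k\in K$ we have $Pk+ek=\tau(Y,k)$. This vector also lies in $\operatorname{im}A$, because $A$ has constant rank. So it is zero.

*Step 2: if $\ell\neq0$, then $T$ is constant.* By Step 1, $T$ and $K$ are the kernel and image of $Z(Y,\cdot)$. They depend only on the direction of $Y$. Differentiating $AZ(Y,\cdot)=0$ along $K$ gives $\tau(K,K)=0$. So $Y$ is constant on $x+K(x)$.

The constant bilinear form $\ell\circ Z$ vanishes when one argument is a value of $Y$, and hence when one argument lies in $T$. It also vanishes on $K\times K$. So it is zero, which means $e''=2\ell\ell^T$. Apply (2.2) to $V_{tt}=ct+at^2$ and to $V_{ta}=te$. Since $V\nabla e=AW$, we get
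$$V''[Y,Y]=2aYY^T+2Y\vee W,\qquad V''[Y,W]=Y\vee AW+2WW^T.\tag{3.7}$$

We now obtain three identities. First, differentiating the first equation of (3.7) along $Y$ gives
$$6C(Y)+2V''[Y,AY]=2eYY^T+2aY\vee AY+2AY\vee W+2Y\vee W'Y,$$
into which we substitute (3.3), (3.4) and (3.7). Second, we differentiate the same equation along $k\in K$, a direction in which $Y$, $a$ and $W$ are stationary by (3.6). Third, we differentiate (3.5) twice along $x+\mathbb Rk$, where $Y$ and $T$ are constant. The results are
$$C(Y)=\ell(Y)YY^T,\qquad V'''[Y,Y,k]=0,\qquad V'''[Y,k,k]\kappa=0.\tag{3.8}$$

The positive multiples of the values of $Y$ locally form a manifold $\mathcal Y$ with tangent space $T$. Fix $y_0\in\mathcal Y$, a vector $g\in T(y_0)$, and a covector $\kappa$ annihilating $T(y_0)$. For small $s$ write
$$y_0+sg=y(s)+k(s),\qquad y(s)\in\mathcal Y,\quad k(s)\in K(y(s)).$$
Then $k(s)=s^2k_2+O(s^3)$, where $-2k_2\in K(y_0)$ is the second fundamental form of $\mathcal Y$ evaluated on $g$. Expand $\kappa^TC\kappa$ about $y(s)$. By (3.8), the constant term is $\ell(y(s))\,\kappa(k(s))^2$, the linear term vanishes, and the quadratic term is $O(s^5)$. Hence
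$$\kappa^TC(y_0+sg)\kappa=\ell(y_0)\,\kappa(k_2)^2s^4+O(s^5).$$
The left side is a polynomial of degree at most three in $s$. So $\kappa(k_2)=0$ for all such $\kappa$, and $k_2=0$. The manifold $\mathcal Y$ is therefore flat and $T$ is constant.

The values of $Y$ span $T$, so Step 1 gives $Z(T,T)=0$. On each translate of $T$, the field $Y$ is tangent and has quadratic part $g\mapsto\ell(g)g$. Comparing terms of highest degree shows that every polynomial first integral of $Y$ is constant on these translates.

*Step 3: the case $\ell=0$.* Here $e=0$ and $W=0$. So $\tau(Y,\cdot)=P=0$, and $A^2=aA$ by (3.6). It follows that $A(x)Y(x')=aY(x')$ for all $x,x'$. If $a\neq0$, then $T$ is the span of the values of $Y$, and $A=aI$ on $T$. If $a=0$, then $A=0$, $Y$ is constant and $T=\mathbb RY$. In both cases $T$ is again constant, and polynomial first integrals of $Y$ are again constant on its translates.

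*Step 4: $K=0$.* Let $\kappa$ annihilate $T$. By (3.5) and Steps 2 and 3, $X_\kappa$ is invariant under translations in $T$. Thus $V''[X_t,X_v]\kappa=0$ for all $v$. By (2.2), with $k=X_\kappa(x)$,
$$0=(tY)''[k,\cdot\,]=t\,\tau(k,\cdot).$$
Hence $k\in\ker A(x')$ for every $x'$, and $K$ is constant. Lemma 2.3 gives $K=0$.

If $\ell\neq0$, this means $Z=0$, as claimed. If $\ell=0$ and $a\neq0$, then $A=aI$, and the cubic terms of (3.2) read $3aC=aC$. If $a=0$, then $n=1$ and $V$ is affine. □

Call a vector field *projective* if it is the sum of an affine field and a field $\mu(x)x$ with $\mu$ linear. These fields generate the projective group, so the class is preserved by projective changes of coordinates. By the symmetry of $V$, a potential is simple quadratic exactly when all its fields $X_u$ are projective.

**Lemma 3.4.** *Every projective transform of a simple quadratic potential has degree at most three. If $\ell\ne0$ in Proposition 3.3, then $F$ is such a transform.*

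*Proof.* Take any function $F$ with $F''\succ0$, in coordinates $x=(t,y)$ with $t>0$. Define $G$ by $F=t\,G(1/t,y/t)$. The gradient of $G$ is $(F-x^TF',\,\partial_yF)$. The frame dual to these $n$ functions consists of $-Y=-X_t/t$ and the fields
$$\tilde X_u=X_u-u(x)Y,$$
where $u$ runs through the $y$-coordinates. So these fields are the columns of $(G'')^{-1}$, expressed in the coordinates $x$. If they are projective, every $X_u$ has degree at most three. This proves the first claim, which is also found in [6].

For the second claim, $Y$ is projective by Proposition 3.3, and $[Y,\tilde X_u]=0$ by (3.2). Suppose the leading part $\xi$ of $\tilde X_u$ has degree $d\ge2$. It commutes with $\ell(x)x$, so
$$(d-1)\ell(x)\xi=\ell(\xi)x.$$
Applying $\ell$ gives $d=2$, and $\xi$ is a multiple of $x$. Thus $\tilde X_u$ is projective, and $G$ is simple quadratic. □

### 3.3 The Boundary of the Positivity Domain

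In this subsection $F$ has degree exactly three. Since $C$ is odd and nonzero, $V$ is not positive semidefinite everywhere. So the semialgebraic set $\partial\Omega$ has dimension $n-1$.

Choose a small connected smooth piece $\Sigma$ of $\partial\Omega$. We may assume that, near $\Sigma$, the zero set of $\Delta$ is that of one irreducible factor $p$, that $\nabla p\neq0$, and that the side $p>0$ lies in $\Omega$. We shrink $\Sigma$ freely. By (2.3), the field
$$Y^p=V\nabla p/p$$
is polynomial, of degree at most two.

**Lemma 3.5.** *One of the following holds.*

*i) $p=t$ is affine, $X_t/t$ is polynomial, and $V_{tt}=ct+at^2$ with $c$ constant and $a$ affine.*

*ii) $\Sigma$ is not flat, and there is one affine function $a$ such that $V_{tt}=at^2$ for every tangent hyperplane $\{t=0\}$ of $\Sigma$.*

*Proof.* Suppose first that $p$ does not divide $Y^p(p)$. We may then take analytic coordinates $(z,s)$ with $Y^p=\partial_s$ and $\Sigma=\{s=0\}$. From $\partial_sF'=\nabla p/p$ we get
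$$F'=\rho(z)\ln s+\text{analytic},\qquad \rho=\big(\nabla p/Y^p(p)\big)\big|_\Sigma.$$
Since $F''$ is rational, $\rho$ is constant. So $p=t$ is affine and $Y^p(t)$ is constant on $\{t=0\}$, which is case i).

Now suppose that $p$ divides $Y^p(p)$. If $p$ is affine, we have case i) with $c=0$. Assume it is not. Near $\Sigma$ we have
$$\nabla p^TV\nabla p=O(p^2).\tag{3.9}$$

*Convexity.* Suppose $p''[g,g]>0$ for a tangent vector $g$ at a point of $\Sigma$. Translate a short tangent segment slightly into $\{p>0\}$. The integral of $F''[g,g]$ along it stays bounded as the translation tends to zero, because its endpoints stay away from $\Sigma$. By (3.9) and Cauchy–Schwarz, however, $F''[g,g]$ dominates a positive multiple of $(\partial_g\ln p)^2$, whose integral diverges. So $p''$ is negative semidefinite on the tangent spaces of $\Sigma$.

We may assume that this second fundamental form has constant positive rank. Its kernel then integrates to affine subspaces along which the tangent hyperplane is constant [4]. At any point of $\Sigma$ choose affine coordinates $(t,y,f)$ in which the tangent hyperplane is $\{t=0\}$ and this subspace is
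$$\Phi=\{t=0,\ y=0\}.$$
The side $p>0$ is $\{t>\varphi(y,f)\}$, where $\varphi$ is comparable to $\|y\|^2$, $\nabla_y\varphi=O(\|y\|)$ and $\nabla_f\varphi=O(\|y\|^2)$.

*Order of vanishing.* The fields $X_u$ are tangent to $\Sigma$, and their orbits are affine by Lemma 2.2. By semidefiniteness, $\operatorname{im}V$ lies in the kernel of the second fundamental form. Hence $V_{y_iy_i}$ vanishes on $\Phi$. It is nonnegative on $\Sigma$, so its $y$-derivatives vanish on $\Phi$ as well. It is therefore $O(t)$ on $\{t>\varphi\}$.

Use the triangle inequality for the norm defined by $V$ on the decomposition $\nabla t=\nabla(t-\varphi)+\nabla\varphi$. Together with (3.9), it gives
$$V_{tt}=O(t^2),\qquad X_t=O(t)\qquad\text{on }\{t>\varphi\}.\tag{3.10}$$
Give $t,y,f$ the weights $2,1,0$. By (3.10), every monomial of $V_{tt}$ has weight at least four. Since its degree is at most three,
$$V_{tt}=tb,\qquad b=a_tt+q(y),$$
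with $a_t$ affine and $q$ a quadratic form.

*The form $q$ vanishes.* For each coordinate $y_i$ there is a curve of tangent hyperplanes $t_\sigma=t+\sigma y_i+O(\sigma^2)$. Differentiating $V_{t_\sigma t_\sigma}=t_\sigma b_\sigma$ gives $X_t(y_i)=\frac12qy_i$ on $\{t=0\}$. The field $X_t$ is tangent to this hyperplane, so there
$$X_tX_t(y_i)=\tfrac34q^2y_i.$$
But (2.1) gives $\Gamma_tX_t=bX_t+tV\nabla b$, so the same quantity equals $\frac12q^2y_i$. Hence $q=0$.

*The function $a_t$ does not depend on $t$.* The condition that $V_{tt}$ be $t^2$ times an affine function is Zariski closed in the complex projective space of affine functions $t$. So it holds on the Zariski closure of the set of tangent hyperplanes, which is an irreducible projective variety. The coefficients of $a_t=V_{tt}/t^2$ are regular functions on this variety, and are therefore constant. □

**Proposition 3.6.** *In case ii) of Lemma 3.5, the function $a$ is constant.*

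*Proof.* Suppose not, and keep the coordinates of the last proof. Write $X=X_t$ and $W=X_a$. Differentiating $V_{t_\sigma t_\sigma}=at_\sigma^2$ gives
$$X(t)=at^2,\qquad X(y_i)=aty_i.\tag{3.11}$$
The identity $X_{y_i}(V_{tt})=X(V_{ty_i})$ now reduces to $tW(y_i)=y_iW(t)$. Hence
$$W(t)=et,\qquad W(y_i)=ey_i\tag{3.12}$$
for a polynomial $e$ of degree at most two. The same identity shows that $W(t)/t$ has zero derivative as the tangent hyperplane varies. So $e$ does not depend on $t$. It is the function $e$ of Lemma 3.2, and is therefore nonzero.

Suppose that $e$ vanishes on $\Sigma$. Then $e$ is a constant multiple of the irreducible nonlinear polynomial $p$. By (3.4),
$$e''[X,X]=2t^2e^2.$$
On $\{a=0\}$ the vector $X$ is parallel to $\Phi$, by (3.11). The left side vanishes there, since the quadratic $e$ vanishes on $\Phi$.So $te=0$ on $\{a=0\}$, and every tangent hyperplane equals $\{a=0\}$. This is impossible. We may therefore assume that $e\ne0$ on $\Sigma$.

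Write $X=t\tilde Y+Q(y,f)$ with $\tilde Y$ and $Q$ polynomial. By (3.10), $Q=O(\|y\|^2)$. Moreover $Q\neq0$, since otherwise $\Delta$ would vanish on the whole tangent hyperplane. By (2.1),
$$X'W=V\nabla(te)=eX+tV\nabla e,$$
so $W(Q)=eQ$ on $\{t=0\}$. Let $j\geq2$ be the lowest degree in $y$ that occurs in $Q$. Let $w(f)\ne0$ be the coefficient of a monomial of this degree in some component of $Q$. Then $w$ is affine, and (3.12) gives
$$W(w)=-(j-1)ew\qquad\text{on }\Phi.\tag{3.13}$$

Choose $x_1\in\Phi\cap\Sigma$ with $w(x_1)\neq0$, and let $O=x_1+\operatorname{im}V(x_1)\subseteq\Phi$. By Lemma 2.2, $O$ carries a potential of degree at most three.

At points with $y=0$ and $t\ne0$, the fields $\tilde Y$ and $X/t$ agree to first order. So $\tilde Y$ satisfies (3.2) and (3.3) there, and by continuity on $O$. For small $t>0$, Cauchy–Schwarz gives $u(\tilde Y)^2\le aV_{uu}$ for all $u$. In the limit, $\tilde Y$ is therefore tangent to $O$ near $x_1$. Also $\tilde Y(a)=e\neq0$ there. By Lemma 3.2 there is an affine function $\tilde t$ on $O$ with
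$$X_{\tilde t}=\tilde t\,\tilde Y,\qquad V_{\tilde t\tilde t}=c\tilde t+a\tilde t^{\,2}\qquad\text{on }O,$$
and $a$ is nonconstant on $O$.

Decompose the potential on $O$ into irreducible summands. Since $\tilde t$ divides $X_{\tilde t}$, it depends only on the variables $x^1$ of one summand, and so does $a$. Write $x^2$ for the remaining variables. By Proposition 3.3, the leading parts of $e$ and $W$ on $O$ are $\ell(x^1)^2$ and $\ell(x^1)^2x^1$.

Write $w=w_0+w_1(x^1)+w_2(x^2)$ on $O$, with $w_1,w_2$ linear. The cubic terms of (3.13) give
$$w_1=-(j-1)(w_1+w_2),$$
so $w_1=w_2=0$. Then (3.13) reads $ew_0=0$, contrary to the choice of $x_1$. □

### 3.4 The Classification

**Theorem 3.7.** *Let $F$ be a $C^2$ function with positive definite Hessian near a point of $\mathbb R^n$. The following are equivalent.*

*i) $(F'')^{-1}$ is a polynomial of degree at most three.*

*ii) Locally, after an affine change of variables and the addition of an affine function, $F$ is a direct sum of functions of the following two types:*

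- *(I) $-c\ln\det$ on an irreducible symmetric cone, with $c>0$;*
- *(II) projective transforms of the standard entropies (a)–(e).*

*Proof.* Type (I) has degree two. Type (II) has degree at most three by Proposition 2.4 and Lemma 3.4. So ii) implies i).

For the converse we may assume that $F$ is irreducible. If its degree is at most two, Propositions 2.4 and 2.5 apply. Let the degree be three. In case ii) of Lemma 3.5, Propositions 3.6 and 3.1 would make the degree two. So case i) holds, and $\ell\ne0$ by Proposition 3.3. Lemma 3.4 and Proposition 2.4 now show that $F$ is of type (II). □

## 4 Discussion of Implications

The first consequence characterises self-scaled barriers without reference to cones, duality or homogeneity.

**Corollary 4.1.** *Let $F$ be a $\nu$-self-concordant barrier on an open convex set $D$ containing no line. Then $(F'')^{-1}$ is a polynomial of degree at most three if and only if, after a translation, $D$ is the interior of a symmetric cone and $F$ is self-scaled.*

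*Proof.* By [9, 10], the self-scaled barriers are the functions $c_0-\sum_jc_j\ln\det x^j$ with $c_j\geq1$, the sum running over the irreducible factors of a symmetric cone. They have degree two.

Conversely, $F$ blows up at $\partial D$, so $D=\Omega$. The decomposition of Theorem 3.7 therefore holds on all of $D$, and each summand is a barrier on a line-free domain.

A summand of type (II) is given by an explicit formula on an open polyhedron contained in its domain. Inspect the homogenisations $\lambda G(x/\lambda)$ of the standard entropies. Apart from $\lambda=0$ in (a) and $r=0$ in (d), each facet carries a singularity of the form $\pm h$. At a generic point of such a facet the function is bounded and its Hessian is unbounded, which is impossible for a barrier. So the polyhedron has at most one facet. As it contains no line, it is a half-line $\{t>0\}$. The Dikin ellipsoid [15] gives $V\le t^2$, whence $V=t^2/c$. This summand is therefore of type (I).

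It remains to remove a linear term $u$, which we do as in [8]. Since $V$ is now homogeneous quadratic, $u^TVu$ is unbounded along rays unless $u=0$. The gradient of the logarithmic part has constant local norm. So $F'^TVF'\le\nu$ forces $u=0$. Self-concordance gives $c_j\ge1$. □

The degree bound is sharp. With $p=t-\|y\|^2/2$, the barrier $-\ln p$ of the paraboloid has
$$V_{yy}=pI,\qquad V_{ty}=py,\qquad V_{tt}=t^2-\|y\|^4/4.$$
It has degree four, and its domain is not a cone.

For the second consequence, call a natural exponential family *simple cubic* if its conjugate cumulant function is locally, up to an affine function, a projective transform of that of a simple quadratic family [6, 7]. This includes the simple quadratic families themselves.

**Corollary 4.2.** *Consider a natural exponential family on $\mathbb R^n$ that is not concentrated on a hyperplane. Its variance function is a polynomial of degree at most three if and only if it is an invertible affine image of a product of Wishart families on irreducible symmetric cones and simple cubic families.*

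*Proof.* Apply Theorem 3.7 to the conjugate of the cumulant function. A direct sum decomposition makes the Laplace transform factorise on an open set, so the family is a product. A factor of type (I) has Laplace transform proportional to $\det(-\theta)^{-c}$ and is a Wishart family. A factor of type (II) is simple cubic. The converse is the implication ii) ⇒ i). □

## 5 Concluding Remarks

Theorem 3.7 shows that the self-scaled barriers on irreducible cones of rank at least two are, up to scaling, the only irreducible potentials of degree at most three whose domains have curved boundary. In particular, they have no nontrivial cubic analogues.

We have not addressed the separate existence question of which transforms of type (II) come from positive measures; see [6, 7, 13]. Nor do we classify potentials of degree four. There the monomials of degree four in $y$ are no longer excluded in Lemma 3.5, and the paraboloid shows that they do occur.
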